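# Darcy functionals at a two-block saddle: a short proof by integration along the flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Schubr's two theorems on linear functionals of the Darcy conductivity. The reference gradient is exactly linear near a saddle, with an expanding block of dimension $m$ and a contracting block of dimension $n$. Perturbations are supported in a fixed compact neighborhood of the saddle within this linear region, and the weight of the functional is nonzero at the saddle. An $L^2$ representer exists precisely when $\max(m,n)>4$. When the two blocks have equal rates and $m>n$, the linearized minimax risk over an $H^s$ ball has order $N^{-(2s+m)/(4s+8)}$, $\sqrt{\log N/N}$ or $N^{-1/2}$, according as $m<4$, $m=4$ or $m>4$. For $s>(m+n)/2+1$ the lower bounds hold in the nonlinear model too. The estimator comes from integrating the weight along the flow for a finite time. Every lower bound comes from integrating one product bump in the same way.

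## 1 Setting and results

If a function is carried by a flow and integrated over a time interval, its transport derivative is the difference of two endpoint terms. Applied to the weight of a Darcy functional, this identity gives an estimator whose bias is one endpoint term. Applied to a probability density passing a saddle, it gives a perturbation that moves the functional in proportion to the elapsed time, while the data see only the two endpoints.

Nickl and Paternain [3] traced the failure of efficient estimation in the Darcy problem to a transport equation. Liu, Chang and Hu [2] found the linearized minimax rates for a potential with a single nondegenerate minimum and asked about saddles. Schubr [4] settled the supported two-block case stated below, and we reprove his results.

Let $m,n\ge1$ and $d=m+n$, and let $\Omega\subset\mathbb R^d$ be a bounded connected domain with smooth boundary. The reference conductivity is $1$. The reference potential $u_0$ is smooth and vanishes on $\partial\Omega$, and $g=\Delta u_0$ is known. On a product neighborhood of $0$ in $\Omega$, the field $b=\nabla u_0$ is assumed to be
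$$b(x,y)=(\lambda x,-\mu y),\qquad (x,y)\in\mathbb R^m\times\mathbb R^n,\quad \lambda,\mu>0.$$
Fix a compact subset $K$ of that neighborhood with $0\in\operatorname{int}K$, and a weight $\psi\in C_c^\infty(\Omega)$ with $\psi(0)\ne0$. The unknown $h$ is supported in $K$ and satisfies $\|h\|_{H^s(\Omega)}\le\eta$.

Write $\langle\cdot,\cdot\rangle$ for the $L^2(\Omega)$ inner product and $\mathbb W$ for Gaussian white noise. The linearized experiment observes
$$Y=Ah+N^{-1/2}\mathbb W,\qquad Ah=-\Delta_D^{-1}\operatorname{div}(hb),$$
and has target $\langle h,\psi\rangle$. The nonlinear experiment requires $f=1+h>0$ and has target $\langle f,\psi\rangle$. It observes $u_f+N^{-1/2}\mathbb W$, where $\operatorname{div}(f\nabla u_f)=g$ and $u_f=0$ on $\partial\Omega$. Let $\mathcal R_N^{\rm lin}$ and $\mathcal R_N^{\rm nl}$ be the minimax expected absolute errors. A *representer* is a function $z\in L^2(\Omega)$ with $\langle Ah,z\rangle=\langle h,\psi\rangle$ for all $h\in L^2$ supported in $K$. All rates refer to $N\to\infty$ with $s\ge0$ and $\eta>0$ fixed.

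**Theorem 1.** *Let $\lambda,\mu>0$ be arbitrary. A representer exists if and only if $\max(m,n)>4$. When $\max(m,n)\le4$,*
$$\mathcal R_N^{\rm lin}\gtrsim\sqrt{\log N/N},$$
*and the same bound holds for $\mathcal R_N^{\rm nl}$ if $s>d/2+1$. In particular, $\sqrt N$ times either risk then tends to infinity.*

**Theorem 2.** *Let $\lambda=\mu$ and $m>n$. Then*
$$\mathcal R_N^{\rm lin}\asymp\begin{cases}N^{-(2s+m)/(4s+8)},&m<4,\\ \sqrt{\log N/N},&m=4,\\ N^{-1/2},&m>4.\end{cases}$$
*If $s>d/2+1$, then $\mathcal R_N^{\rm nl}$ is at least a positive constant times the same rate.*

These are Theorems 1 and 2 of [4], with an explicit rate of divergence in the first. Two ideas are taken from that paper: alternatives should follow whole transits past the saddle, and a change in transit time should produce the target gap. Vanishing moments are used to control bias in both [2] and [4], and both papers reach the nonlinear lower bounds by the exact equation and duality used in Section 3. The endpoint identity is classical, as in the proof of the mean ergodic theorem.

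The simplification lies in the two constructions. We obtain vanishing moments by changing $\psi$ outside $K$ at the start, so there is no singular potential to regularize or correct. One transported bump then replaces the rotation averaging and Hardy estimates, the radial Poisson problems, and the sum over disjoint scales in [4]. No result of [2], [3] or [4] is used.

Functions with compact support in $\Omega$ are extended by zero. For functions supported in $K$, the $H^s(\Omega)$ and $H^s(\mathbb R^d)$ norms are equivalent, and below we use Sobolev norms on the whole space. Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $K$. Constants do not depend on $N$, on the time $T$, or on the perturbation.

## 2 Upper bounds and representers by a finite flow integral

In this section $\lambda,\mu,m,n$ are arbitrary. Take an integer $k>s$. Integrate $\psi$ a total of $k$ times in $x_1$, starting from $x_1=0$, and multiply by $\chi$. The result $G\in C_c^\infty(\Omega)$ has the property that $\Psi=\partial_{x_1}^kG$ equals $\psi$ on $K$. For $T>0$ put
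$$\Psi_t(x,y)=\Psi(e^{\lambda t}x,e^{-\mu t}y),\qquad w_T=-\chi\int_0^T\Psi_t\,dt,\qquad \epsilon=e^{-\lambda T}.$$
On $K$ we have $b\cdot\nabla\Psi_t=\partial_t\Psi_t$, hence $b\cdot\nabla w_T=\psi-\Psi_T$. Since $w_T\in C_c^\infty(\Omega)$, integration by parts gives, for $h$ supported in $K$,
$$\langle Ah,\Delta w_T\rangle=\langle h,b\cdot\nabla w_T\rangle=\langle h,\psi\rangle-\langle h,\Psi_T\rangle. \tag{1}$$
Thus the estimator $\langle Y,\Delta w_T\rangle$ has bias $-\langle h,\Psi_T\rangle$ and variance $N^{-1}\|\Delta w_T\|_2^2$.

For the bias, take Fourier transforms in $x$ alone. We have $\widehat{\Psi_T}(\xi,y)=\epsilon^m(i\epsilon\xi_1)^k\widehat G(\epsilon\xi,e^{-\mu T}y)$. A change of variables gives, uniformly in $y$,
$$\int|\xi|^{-2s}|\widehat{\Psi_T}(\xi,y)|^2\,d\xi\le\epsilon^{2s+m}\int|\xi|^{2(k-s)}|\widehat G(\xi,e^{-\mu T}y)|^2\,d\xi\le C\epsilon^{2s+m}.$$
Since $y$ is bounded on $K$, Plancherel and Cauchy–Schwarz yield
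$$|\langle h,\Psi_T\rangle|\le C\epsilon^{s+m/2}\|h\|_{H^s}. \tag{2}$$

For the variance, choose $R$ with $\Omega\subset B(0,R)$. The function $\Delta(\chi\Psi_t)$ is bounded by $Ce^{2\lambda t}$ and vanishes where $e^{\lambda t}|x|>R$. Integrating in $t$ gives $|\Delta w_T|\le C\min(\epsilon^{-2},|x|^{-2})$. Hence
$$\|\Delta w_T\|_2^2\le C\int_0^R(\epsilon+r)^{m-5}\,dr\le C\begin{cases}\epsilon^{m-4},&m<4,\\ 1+\log(1/\epsilon),&m=4,\\ 1,&m>4.\end{cases} \tag{3}$$
Choose $T$ so that $\epsilon=N^{-1/(2s+4)}$, that is, $N^{-1/2}=\epsilon^{s+2}$. Then (2) and (3) give the three upper bounds of Theorem 2.

If $m>4$, then (3) shows that $\Delta w_T$ converges weakly in $L^2$ along some sequence $T\to\infty$. By (1), and (2) with $s=0$, the limit is a representer. If $n>4$, replace $u_0$ by $-u_0$, which exchanges the roles of the blocks and only changes the sign of $A$. This proves the existence statement in Theorem 1.

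## 3 A two-point bound for both experiments

Let $\mathcal R_N$ denote $\mathcal R_N^{\rm lin}$, or $\mathcal R_N^{\rm nl}$ when $s>d/2+1$. We show that every nonzero smooth $F$ supported in $K$ satisfies
$$\mathcal R_N\ge c\,\frac{|\langle F,\psi\rangle|}{\|F\|_{H^s}+\sqrt N\,\|\operatorname{div}(Fb)\|_{H^{-2}}}. \tag{4}$$
We use the energy estimate together with interior elliptic regularity [1, Theorem 8.8], in the following form. If $\|f-1\|_{C^1}\le1/2$ and $w\in H_0^1(\Omega)$ solves $\operatorname{div}(f\nabla w)=v\in L^2(\Omega)$, then $\|\chi w\|_{H^2}\le C\|v\|_2$, with $C$ independent of $f$.

Let $D$ be the denominator in (4), and compare the parameter $0$ with $h=\gamma F/D$. For a small constant $\gamma>0$, this $h$ lies in the Sobolev ball. In the nonlinear case, Sobolev embedding also gives $\|h\|_{C^1}\le1/2$, so $1+h>0$. The difference $v\in H_0^1(\Omega)$ of the two means solves
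$$\operatorname{div}(f\nabla v)=-\operatorname{div}(hb),$$
with $f=1$ in the linearized experiment and $f=1+h$ in the nonlinear one. Let $w\in H^1_0(\Omega)$ solve $\operatorname{div}(f\nabla w)=v$. Then
$$\|v\|_2^2=-\int f\nabla v\cdot\nabla w=-\langle\operatorname{div}(hb),\chi w\rangle\le C\|\operatorname{div}(hb)\|_{H^{-2}}\|v\|_2.$$
So $\sqrt N\|v\|_2\le C\gamma\le1$ once $\gamma$ is small enough. The two laws have Kullback–Leibler divergence $N\|v\|_2^2/2\le1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Le Cam's two-point inequality says that the sum of the two expected absolute errors of any estimator is at least the target gap times one minus this distance (see [5, Chapter 2] for the method). Therefore $\mathcal R_N\ge|\langle h,\psi\rangle|/4$, which is (4).

## 4 Lower bounds from a transported bump

Choose smooth even probability densities $p$ on $\mathbb R^m$ and $q$ on $\mathbb R^n$, supported in balls about zero whose product lies in $\operatorname{int}K$. Write $p_\epsilon=\epsilon^{-m}p(\cdot/\epsilon)$ and $q_\epsilon=\epsilon^{-n}q(\cdot/\epsilon)$. Define
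$$\rho_t(x,y)=p_{e^{-\lambda(T-t)}}(x)\,q_{e^{-\mu t}}(y)\quad(0\le t\le T),\qquad M_T=\int_0^T\rho_t\,dt.$$
The density $\rho_t$ starts thin in $x$, is carried past the saddle, and ends thin in $y$. Both scales stay at most one, so $M_T$ is smooth and supported in $K$.

We compute the three quantities in (4). First, differentiation gives the continuity equation $\partial_t\rho_t+\operatorname{div}(\rho_tb)=0$. Hence
$$\operatorname{div}(M_Tb)=\rho_0-\rho_T=p_{e^{-\lambda T}}\otimes q-p\otimes q_{e^{-\mu T}}. \tag{5}$$
Second, $\rho_t$ has mass one and $\psi$ is Lipschitz, so $\langle\rho_t,\psi\rangle=\psi(0)+O(e^{-\lambda(T-t)}+e^{-\mu t})$. Integrating gives, uniformly in $T\ge0$,
$$\langle M_T,\psi\rangle=\psi(0)\,T+O(1). \tag{6}$$
Third, Fourier scaling gives $\|p_\alpha\otimes q_\beta\|_{H^s}\le C\min(\alpha,\beta)^{-s}\alpha^{-m/2}\beta^{-n/2}$ for $0<\alpha,\beta\le1$. By the triangle inequality,
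$$\|M_T\|_{H^s}\le Ce^{s\max(\lambda,\mu)T}\int_0^Te^{m\lambda(T-t)/2+n\mu t/2}\,dt. \tag{7}$$
To estimate the products in (5), we use $\|\varphi_1\otimes\varphi_2\|_{H^{-2}}\le C\|\varphi_1\|_{H^{-2}}\|\varphi_2\|_2$, with the factors in either order. This follows from Plancherel's theorem.

**The parametric bound.** By (6), some fixed $F=M_T$ has $\langle F,\psi\rangle\ne0$. Then (4) gives $\mathcal R_N\gtrsim N^{-1/2}$ in all dimensions.

**One long transit.** Suppose $m,n\le4$, with $\lambda,\mu$ arbitrary. Since $|\widehat p(\xi)|\le C\min(1,|\xi|^{-1})$, we have for $0<\epsilon\le1$
$$\|p_\epsilon\|_{H^{-2}}^2\le C\int_0^\infty\min\big(1,(\epsilon r)^{-2}\big)\frac{r^{m-1}\,dr}{(1+r^2)^2}\le C\big(1+\log(1/\epsilon)\big),$$
and likewise for $q_\epsilon$. So (5) gives $\|\operatorname{div}(M_Tb)\|_{H^{-2}}\le C\sqrt T$ for $T\ge1$. By (7), $\|M_T\|_{H^s}\le Ce^{\kappa T}$ for some $\kappa>0$. Apply (4) to $F=M_T$ with $T=(\log N)/(2\kappa)$. In view of (6),
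$$\mathcal R_N\gtrsim\frac{T}{\sqrt N+\sqrt{NT}}\gtrsim\sqrt{\frac{\log N}{N}}.$$
A representer $z$ would give an unbiased estimator $\langle Y,z\rangle$ with risk at most $N^{-1/2}\|z\|_2$, so none exists. This proves Theorem 1, and also the lower bound for $m=4$ in Theorem 2.

**The difference of two transits.** Suppose $\lambda=\mu$ and $n<m<4$. By (6), we can fix $L>0$ so large that
$$F=M_{T+L}-M_T\qquad\text{satisfies}\qquad|\langle F,\psi\rangle|\ge1\quad\text{for all }T\ge0.$$
Put $\epsilon=e^{-\lambda T}$ and $\delta=e^{-\lambda L}\epsilon$. Because $m>n$, (7) gives $\|F\|_{H^s}\le C\epsilon^{-s-m/2}$. By (5),
$$\operatorname{div}(Fb)=(p_\delta-p_\epsilon)\otimes q-p\otimes(q_\delta-q_\epsilon).$$
As $p$ is an even probability density, $|\widehat p(\xi)-1|\le C\min(1,|\xi|^2)$. Therefore
$$\|p_\delta-p_\epsilon\|_{H^{-2}}^2\le C\int_{\mathbb R^m}\frac{\min(1,|\epsilon\xi|^4)}{|\xi|^4}\,d\xi\le C\epsilon^{4-m},$$
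where the integral converges because $m<4$. The same calculation for $q$ gives $C\epsilon^{4-n}\le C\epsilon^{4-m}$. Hence $\|\operatorname{div}(Fb)\|_{H^{-2}}\le C\epsilon^{2-m/2}$. Taking $\epsilon=N^{-1/(2s+4)}$ in (4), we obtain
$$\mathcal R_N\gtrsim\frac{1}{\epsilon^{-s-m/2}+\sqrt N\,\epsilon^{2-m/2}}=\tfrac12N^{-(2s+m)/(4s+8)}.$$
This proves Theorem 2.

Only this last case used $\lambda=\mu$ and $m>n$. After exchanging the blocks in Section 2 if necessary, the proof therefore also gives, for arbitrary $\lambda,\mu>0$, that $\mathcal R_N^{\rm lin}\asymp\sqrt{\log N/N}$ when $\max(m,n)=4$ and $\mathcal R_N^{\rm lin}\asymp N^{-1/2}$ when $\max(m,n)>4$.
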